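# Weighted Private Blotto: How Often Stability Exists and How Much Effort It Misallocates

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms that ask users to annotate posts usually let them choose which posts to annotate. The Private Blotto game of Donahue and Kleinberg models this with two opposed types of agents choosing among $M$ items. Under the mean outcome and equal item weights, stable arrangements sometimes fail to exist, but those that exist are nearly proportional. We study how far these results extend to weighted items, when empty items are too costly to occur.

For rationally independent weights, we find the exact limiting density of populations that have a stable arrangement. Under the mean it is $(4p(1-p))^{M-1}$, where $p$ is the share of one type, and it does not depend on the weights. We give a corresponding formula for every outcome function of the label share that satisfies a Lipschitz condition. For each of these functions, stability is exponentially rare in $M$ on some range of shares. We identify the function with the best worst-case density for each slope below 2 at a tie.

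We also settle Donahue and Kleinberg's hypothesis that stable arrangements under the mean are within one agent of proportional. It holds for $M=2$ and fails for almost every weight vector when $M\ge3$. The worst-case misallocated effort under the mean has supremum exactly $5(M-1)/2$.

## 1 Introduction

Crowdsourced annotation gives a platform a large workforce that it does not command. Users have opinions, and they take their effort to the posts where it best advances those opinions. The platform controls little beyond the rule that combines the labels on a post. Donahue and Kleinberg [2025] model this situation with a version of the Colonel Blotto game in which every soldier decides alone. We study its weighted form, introduced in their Appendix B.

**Definition 1 (Weighted Private Blotto).** There are $N_a$ agents of type $A$, $N_b$ agents of type $B$, and $M$ items with positive weights $w_1,\dots,w_M$ summing to 1. Every agent labels one item, and an outcome function turns the labels on each item into a number. An agent pays the weighted sum of the distances from these numbers to its own bias. An arrangement is *stable* if no agent gains by moving alone.

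**What survives the passage to integers.** With divisible effort and the mean outcome, each type spreads itself in proportion to the weights. Indivisible agents complicate this picture in two ways.

First, a stable arrangement may not exist. Donahue and Kleinberg prove this for infinitely many populations on two equally weighted items. They also show that any fixed population can be stabilized on two items by a suitable choice of weights. This leaves open how common instability is, and whether unequal weights or another outcome function can remove it.

Second, a stable arrangement may not be proportional. For equal weights, they show that every count is within one agent of proportional. The total deviation, called *misallocated effort*, is then at most $2M$. Their Hypothesis 1, supported by computation, asserts the same one-agent bound for all weights.

### 1.1 Motivating examples and further related work

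Weights can represent the audience of a post or the salience of a political issue. Such quantities have no reason to be equal. We therefore concentrate on *generic* weights, meaning that $w_1,\dots,w_M$ are linearly independent over $\mathbb Q$. Almost every weight vector is generic.

The mean outcome is the lottery rule of contest theory. Its proportional equilibrium with divisible resources goes back to Friedman [1958]; see also Duffy and Matros [2015]. Hart [2008] studies indivisible resources with winner-take-all items and mixed strategies. Casella, Laslier and Macé [2016] study another decentralized Blotto game, arising from storable votes. We know of no earlier formula for how often pure equilibria exist in the integer lottery game.

Our methods are closest to work on apportionment. Divisor methods can miss a party's proportional share by more than one seat [Balinski and Young, 1982]. Janson [2014] finds the limiting distribution of this error by fixing rationally independent vote shares and applying equidistribution as the house grows. We borrow that approach, along with the standard device of comparing an allocation with a rescaled quota. A divisor method always produces an allocation, however. Here two apportionments must be best responses to each other, and the main question is whether this is possible at all.

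### 1.2 Overview of results

Section 3 gives an exact law for existence under generic weights. It covers a class of *regular* outcome functions that includes the mean and all Tullock functions. Under the mean, the limiting fraction of populations with a stable arrangement is $2/3$ for two items and $8/15$ for three. With thirty items and shares near $3/4$, it is about one in four thousand. We then give a sharp limit on how much another regular function can improve the worst case over shares.

Section 4 settles the hypothesis. Under the mean, the correct bound on item $i$ is $1+(M-2)w_i$, and it is tight for every generic weight vector. The bound $2M$ on misallocated effort also fails for some weights, precisely when $M\ge6$. Proofs are in the appendices.

## 2 Model

A *population* is a pair $N_a,N_b\ge1$ with $N=N_a+N_b\ge M\ge2$. Its *share* is $N_a/N$. We normalize the biases of $A$ and $B$ to 1 and 0. An *arrangement* specifies the numbers $a_i,b_i$ of agents of each type on item $i$. We write
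$$n_i=a_i+b_i,\qquad u_i=a_i-w_iN_a,\qquad v_i=b_i-w_iN_b .$$
The misallocated effort is $\sum_i(|u_i|+|v_i|)$. An item is *contested* if it holds both types.

### 2.1 Outcome functions

A nonempty item has outcome $g(a_i/n_i)$, where $g(0)=0$ and $g(1)=1$. The mean is $g(p)=p$.

**Definition 2 (Regular outcome function).** The function $g$ is *regular* if
$$g(p)=\int_{-\infty}^{\log(p/(1-p))}\rho(z)\,dz$$
for a positive probability density $\rho$ whose logarithm is Lipschitz. Its *curvature*, defined for almost every $p$, is
$$\kappa(p)=(\log\rho)'\Big(\log\frac p{1-p}\Big).$$

The Tullock function $g(p)=p^r/(p^r+(1-p)^r)$ is regular for every $r>0$, with $\kappa=r(1-2g)$. In particular, the mean has $\kappa(p)=1-2p$. The median is not regular.

### 2.2 Agent cost

A nonempty item $i$ costs type $A$ the amount $w_i(1-g(a_i/n_i))$, and costs type $B$ the amount $w_ig(a_i/n_i)$. An empty item costs both types $w_ic$.

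Throughout, we assume $c>w_{\max}/w_{\min}$. Then no stable arrangement has an empty item, and a lone agent never gains by joining an occupied item. For the mean, $c>w_{\max}/(2w_{\min})$ suffices, since one agent shifts an outcome by at most $1/2$. This is Donahue and Kleinberg's condition with a strict inequality.

A type's *gain* on an item is the fall in its cost when one of its agents is added there. Its *loss* is the rise in its cost when one is removed. The loss is defined when the type is present and $n_i\ge2$. An arrangement with no empty item is stable exactly when, for both types,
$$\text{gain on }j\ \le\ \text{loss on }i\qquad\text{whenever } i\ne j\text{ and the loss is defined.}\tag{1}$$

## 3 Existence of stable arrangements

**Definition 3 (Stable fraction).** Let $J\subseteq(0,1)$ be an interval of positive length and let $R$ be an integer. Among populations with $N\le R$ and share in $J$, let $\Phi_R(J)$ be the fraction that have a stable arrangement. Write $\Phi(J)=\lim_{R\to\infty}\Phi_R(J)$ when the limit exists.

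Our main result computes this limit. Here $t_+=\max(t,0)$.

**Theorem 1.** *For every regular outcome function and all generic weights,*
$$\Phi(J)=\frac1{|J|}\int_J s(p)\,dp,\qquad\text{where}\quad s(p)=\big(1-\kappa(p)^2\big)_+^{M-1}.$$
*The fraction of populations with more than one stable arrangement tends to 0.*

The proof rests on three lemmas, all valid for arbitrary weights. Fix a regular $g$, reals $x,y>0$ and an integer $L\ge1$. The *window* at scale $R$ consists of the $L^2$ populations
$$(\lceil Rx\rceil+k,\ \lceil Ry\rceil+l),\qquad 0\le k,l<L.$$
The first lemma rules out stable arrangements that are far from proportional.

**Lemma 1.** *There is a constant $C$ such that, for all large $R$, every stable arrangement of a population in the window has $|u_i|,|v_i|\le C$ for all $i$.*

Next we replace stability by linear inequalities. Suppose that $\kappa=\kappa(x/(x+y))$ exists, and let $H=\{X\in\mathbb R^M:\sum_iX_i=0\}$. For $(u,v)\in H^2$ put
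$$\alpha=\frac{1-\kappa}x,\qquad \beta=\frac{1+\kappa}y,\qquad X=\alpha u+\frac\kappa y\,v,\qquad Y=\beta v-\frac\kappa x\,u .$$
For real $t$ and $\eta$, define
$$P(t)=\Big\{X\in H:\ \frac{X_i-t/2}{w_i}\le\frac{X_j+t/2}{w_j}\ \text{ for all } i\ne j\Big\},$$
$$K_\eta=\{(u,v)\in H^2:\ X\in P(\alpha+\eta),\ Y\in P(\beta+\eta)\}.$$
We measure volume in $H$ using the first $M-1$ coordinates, so the lattice $\Lambda=H\cap\mathbb Z^M$ has covolume 1.

**Lemma 2.** *The set $K_\eta$ is a bounded, possibly empty, polytope of volume $\big(xy(\alpha+\eta)_+(\beta+\eta)_+\big)^{M-1}$. For $\eta>0$, no two distinct points of $K_{-\eta}$ differ by an element of $\Lambda^2$.*

**Lemma 3.** *Fix $\eta>0$. For all large $R$ and every arrangement of a population in the window,*
$$(u,v)\in K_{-\eta}\ \Longrightarrow\ \text{stable}\ \Longrightarrow\ (u,v)\in K_\eta .$$

A population determines $(u,v)$ modulo $\Lambda^2$, and for generic weights this residue is equidistributed. The second part of Lemma 2 says that the translates of the stable region do not overlap. The density of stable populations is therefore the volume of $K_0$, which is $s(p)$.

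### 3.1 Mean outcome

Substituting $\kappa=1-2p$ and evaluating a beta integral gives the following.

**Corollary 1.** *For the mean outcome and generic weights, $s(p)=(4p(1-p))^{M-1}$. Over all shares,*
$$\Phi((0,1))=\frac{4^{M-1}\,((M-1)!)^2}{(2M-1)!}\ \sim\ \sqrt{\frac{\pi}{4M}}\qquad(M\to\infty).$$

Equal weights behave differently. There the even split is stable whenever $M$ divides both $N_a$ and $N_b$, which accounts for a limiting fraction $1/M^2$ of populations in every range of shares. An arbitrarily small generic perturbation of the weights makes the density exponentially small in $M$ at every share other than $1/2$.

Some instability persists even for non-generic weights.

**Proposition 1.** *For the mean outcome and any weights, let $q_0=\min(w_1,1-w_1)/(12M)$. Then $\limsup_{R}\Phi_R((1-q_0,1))\le 1/2$.*

Thus every weight vector leaves a positive fraction of all populations without a stable arrangement.

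### 3.2 Other outcome functions

A designer who does not know the share in advance might choose $g$ to maximize the worst-case stable fraction $\inf_J\Phi(J)$. We compare functions with the same *slope at a tie*, $\sigma=g'(1/2)$, which measures how strongly the outcome responds to a narrow majority.

**Theorem 2.** *For generic weights and every regular outcome function with slope $\sigma$ at a tie,*
$$\inf_J\Phi(J)\ \le\ \big(1-\sigma^2/4\big)_+^{M-1}.$$
*For $0<\sigma<2$, equality holds for exactly one such function:*
$$g(p)=\frac12\Big(\frac p{1-p}\Big)^{\sigma/2}\quad\text{for }p\le\tfrac12,\qquad g(1-p)=1-g(p).$$

The optimal function is the serial contest success function of Alcalde and Dahm [2007]. The mean has $\sigma=1$, so no equally responsive regular function can guarantee more than $(3/4)^{M-1}$.

The worst case over shares matters in this statement. A designer who gives up on a small set of shares can do much better elsewhere, by making $g$ nearly piecewise linear in the log-odds.

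**Proposition 2.** *For every regular $g$ and $\varepsilon>0$, there is a regular $\tilde g$ with $|\tilde g'/g'-1|\le\varepsilon$ on $(0,1)$ such that $\Phi((0,1))\ge1-\varepsilon$ under $\tilde g$, for every $M$ and all generic weights.*

## 4 Distance from proportional

This section concerns the mean outcome. Hypothesis 1 of Donahue and Kleinberg states that every stable arrangement satisfies $|u_i|,|v_i|\le1$.

### 4.1 Single items

There is a counterexample with twelve agents. Take weights $(13,8,8)/29$, and place three $A$ agents and one $B$ agent on each item. Type $A$ has gain $w_i/20$ and loss $w_i/12$ on item $i$, and type $B$ has three times these amounts. Since $13/20<8/12$, the arrangement is stable. Yet $a_1=3$, while $w_1N_a=117/29>4$.

The next theorem gives the correct bound and shows that such failures occur for almost all weights.

**Theorem 3.** *Under the mean outcome and any weights, every stable arrangement satisfies*
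$$|u_i|,\ |v_i|\ \le\ 1+(M-2)w_i .$$
*For generic weights, every item $i$ and every $\varepsilon>0$, a set of populations of positive lower density has a stable arrangement with $u_i>1+(M-2)w_i-\varepsilon$ and all items contested.*

*In particular, the hypothesis holds for $M=2$ and fails for every generic weight vector when $M\ge3$.*

This bound is exactly twice the sharp bound for Webster's apportionment method [Janson, 2014, Theorem 3.3 of the arXiv version].

### 4.2 Misallocated effort

Summing Theorem 3 bounds misallocated effort by $4(M-1)$. The true worst case is smaller.

**Theorem 4.** *Under the mean outcome, the supremum of misallocated effort over all weights, populations and stable arrangements on $M$ items is $5(M-1)/2$. Among stable arrangements with all items contested, it is $2(M-1)$.*

Both upper-bound arguments use the following comparison with a fictitious population.

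**Lemma 4.** *For every stable arrangement under the mean, there are reals $A^*,B^*$ such that the vectors $\delta_i=(a_i-w_iA^*,\ b_i-w_iB^*)$ satisfy $\|\delta_i\|_\infty\le1$ and $\|\delta_i\|_1\le5/4$. If item $i$ is contested, then $\|\delta_i\|_1\le1$.*

## 5 Discussion

The efficiency of the mean largely survives unequal weights. Misallocated effort remains independent of the number of agents, although one important item can absorb the rounding errors of all the others. Existence is more fragile. With generic weights, many items and a clear majority, very few large populations have a stable arrangement. Another regular outcome function can confine this problem to a small set of shares, but cannot remove it.

Theorem 1 takes the population to infinity with $M$ and the weights fixed, and it gives no rate of convergence. It would be useful to know how large the population must be, and to find the exact density when the weights satisfy rational relations. Theorem 2 also does not cover outcome functions that use the number of labels as well as their proportions.

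## A Proofs for Section 3

### Proof of Lemma 1

Limits are as $R\to\infty$, uniformly over stable arrangements in the window. Constants may depend on $g,w,x,y,L$.

**Step 1: every item is large and contested.** Each type has at least a $1/M$ fraction of its agents on some item. Removing one of them changes that item's share by $O(1/R)$. As $g$ is uniformly continuous, the loss there is $o(1)$.

Now fix $n_0$. Since $g$ is strictly increasing, a nonempty item with at most $n_0$ agents offers one of the types a gain bounded away from 0. For large $R$ this contradicts (1). Hence $\min_in_i\to\infty$.

If an item held only one type, that type would have loss 0 there. It would have positive gain on any item holding the other type, again contradicting (1). So all items are contested.

**Step 2: the ratios $a_i/b_i$ are bounded above and below.** Put $z_i=\log(a_i/b_i)$ and $m_i=w_i\rho(z_i)$. Since $\log\rho$ is Lipschitz, the gain of $A$ on item $i$ is
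$$w_i\int_{z_i}^{z_i+\log(1+1/a_i)}\rho(z)\,dz=\frac{m_i}{a_i}\,e^{O(1/a_i)}.\tag{2}$$
Its loss satisfies the same estimate when $a_i\ge2$. The estimates for $B$ have $b_i$ in place of $a_i$.

Choose $j$ with $a_j/b_j\ge N_a/N_b$. Then $a_j\ge2$ by Step 1. For $i\ne j$ with $b_i\ge2$, condition (1) gives
$$m_i/a_i=O(m_j/a_j),\qquad m_j/b_j=O(m_i/b_i).$$
Multiplying yields $a_j/b_j=O(a_i/b_i)$. If instead $b_i=1$, then $a_i/b_i\ge1$. Thus all the ratios are bounded away from 0. Exchanging the types bounds them above.

**Step 3: the deviations are bounded.** Now each $m_i$ is bounded above and away from 0, and all $a_i,b_i\to\infty$. Applying (1) and (2) to every ordered pair of items shows that the $a_i$ are within constant factors of one another. So they are all of order $R$, and likewise for the $b_i$. A second application gives
$$\frac{m_i}{a_i}=\frac{m_j}{a_j}e^{O(1/R)},\qquad \frac{m_i}{b_i}=\frac{m_j}{b_j}e^{O(1/R)}.$$
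Dividing shows that $z_i-z_j=O(1/R)$, so $\rho(z_i)/\rho(z_j)=e^{O(1/R)}$. Hence $a_j/w_j=(a_i/w_i)e^{O(1/R)}$. Multiplying by $w_j$ and summing over $j$ gives $a_i=w_iN_a+O(1)$. The same argument applies to $b_i$. ∎

### Proof of Lemma 2

For $t<0$, adding the inequalities for $(i,j)$ and $(j,i)$ shows that $P(t)$ is empty.

For $t\ge0$, the inequalities say that the intervals $[(X_i-t/2)/w_i,\ (X_i+t/2)/w_i]$ meet pairwise. Equivalently, they have a common point $\tau$. Thus $X=\xi+\tau w$ with all $|\xi_i|\le t/2$, and $\sum_i X_i=0$ determines $\tau$. Therefore
$$P(t)=\Big\{\xi-\Big(\sum_j\xi_j\Big)w:\ \xi\in[-t/2,t/2]^M\Big\}.\tag{3}$$

This is a sum of $M$ segments with direction vectors $t(\mathbf e_j-w)$, where $\mathbf e_j$ is the $j$th unit vector. The volume of a sum of segments in dimension $M-1$ is the sum of the absolute determinants of all $(M-1)$-subsets of those vectors [Shephard, 1974].

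Omitting vector $M$ gives determinant $t^{M-1}(1-\sum_{j<M}w_j)=t^{M-1}w_M$. Permuting coordinates preserves $\Lambda$ and hence volume, so omitting vector $i$ gives $t^{M-1}w_i$. The volume of $P(t)$ is therefore $t^{M-1}$.

The map $(u_i,v_i)\mapsto(X_i,Y_i)$ has determinant $\alpha\beta+\kappa^2/(xy)=1/(xy)$. This proves the first claim.

For the second claim, suppose two points of $K_{-\eta}$ differ by $(d,e)\in\Lambda^2$. Nonemptiness gives $\alpha,\beta\ge\eta$. By (3),
$$\alpha d+\frac\kappa y\,e=\zeta+\tau w$$
for some real $\tau$ and some $\zeta$ with all $|\zeta_i|\le\alpha-\eta$. Multiply coordinate $i$ by $d_i/w_i$ and sum. The term in $\tau$ vanishes because $\sum_i d_i=0$. Since $|d_i|\le d_i^2$ for integers, we obtain
$$\kappa\sum_i\frac{d_ie_i}{w_i}\le-\eta y\sum_i\frac{d_i^2}{w_i}.$$
The same argument for $Y$ gives
$$-\kappa\sum_i\frac{d_ie_i}{w_i}\le-\eta x\sum_i\frac{e_i^2}{w_i}.$$
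Adding the two inequalities forces $d=e=0$. ∎

### Proof of Lemma 3

By Lemmas 1 and 2, both implications concern only bounded $(u,v)$. Write $N_a=Rx+r$ and $N_b=Ry+r'$, where $0\le r,r'\le L$. For $|t|\le1$,
$$a_i+t=w_iRx\Big(1+\frac{r+(u_i+t)/w_i}{Rx}\Big),\qquad b_i=w_iRy\Big(1+\frac{r'+v_i/w_i}{Ry}\Big).$$
Differentiability of $\log\rho$ at $z=\log(x/y)$ gives, uniformly,
$$\frac{w_i}{a_i+t}\,\rho\Big(\log\frac{a_i+t}{b_i}\Big)=\frac{\rho(z)}{Rx}\Big[1-\frac1R\Big(\gamma+\frac{X_i+\alpha t}{w_i}+o(1)\Big)\Big],$$
where $\gamma=\alpha r+\kappa r'/y$ does not depend on $i$.

The gain of $A$ on item $i$ is the integral of the left side over $t\in[0,1]$. Its loss is the integral over $[-1,0]$. Condition (1) for type $A$ therefore reads
$$\frac{X_i-\alpha/2}{w_i}\le\frac{X_j+\alpha/2}{w_j}+o(1).$$
Exchanging the types swaps $x$ with $y$ and $u$ with $v$, and reverses the sign of $\kappa$. So the condition for type $B$ is the same with $Y,\beta$ in place of $X,\alpha$.

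Changing $\alpha$ or $\beta$ by $\pm\eta$ changes the slack in each inequality by $\pm\frac\eta2(1/w_i+1/w_j)$. For large $R$ this dominates the error, which proves both implications. ∎

### Proof of Theorem 1

**One window.** Fix $(x,y)$ such that $\kappa$ exists at $p=x/(x+y)$. Let $\mathbb T=(H/\Lambda)^2$, identified with $(\mathbb R/\mathbb Z)^{2(M-1)}$. Associate with each population the point
$$\theta=(-N_aw_i,\ -N_bw_i)_{i<M}\in\mathbb T .$$
As $a,b$ range over integer vectors with sums $N_a,N_b$, the pair $(u,v)$ ranges over exactly the points of $H^2$ that project to $\theta$. For large $R$, any such point in $K_{-\eta}$ has all $a_i,b_i>0$, so it is an arrangement.

Write $\overline K$ for the projection of a set $K$ to $\mathbb T$. For fixed $L$ and $\eta>0$, and all large $R$, Lemmas 2 and 3 give the following.

- If $\theta\in\overline{K_{-\eta}}$, a stable arrangement exists. This set has measure exactly $\operatorname{vol}K_{-\eta}$.
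- If a stable arrangement exists, then $\theta\in\overline{K_\eta}$. This set has measure at most $\operatorname{vol}K_\eta$.
- If two exist, then $\theta\in\overline{K_\eta\setminus K_{-\eta}}$. This set has measure at most $\operatorname{vol}K_\eta-\operatorname{vol}K_{-\eta}$.

All three sets have boundaries of measure zero. As $\eta\to0$, both $\operatorname{vol}K_\eta$ and $\operatorname{vol}K_{-\eta}$ tend to
$$\big((1-\kappa)_+(1+\kappa)_+\big)^{M-1}=s(p).$$

Genericity means that $1,w_1,\dots,w_{M-1}$ are linearly independent over $\mathbb Q$. The average of a nontrivial character of $\mathbb T$ over a window is a product of two averages of geometric progressions. At least one has ratio different from 1, so the product is $O(1/L)$ wherever the window lies. By Weyl's criterion, the points $\theta$ in a window become equidistributed as $L\to\infty$, uniformly in $R$.

Let $F_{R,L}(x,y)$ be the fraction of the window that has a stable arrangement. We have shown that, for almost every $(x,y)$,
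$$\lim_{L\to\infty}\ \limsup_{R\to\infty}\ \big|F_{R,L}(x,y)-s(p)\big|=0.\tag{4}$$

**Averaging the windows.** Consider the triangle
$$D=\{(x,y):\ x,y>0,\ x+y\le1,\ x/(x+y)\in J\}.$$
Let $Q_R$ count the populations in $RD$ that have a stable arrangement. In $R^2\int_DF_{R,L}$, each of them is counted with total weight 1, and populations outside $RD$ with weight 0, except within distance $O(L)$ of the boundary. Hence
$$\frac{Q_R}{R^2}=\int_DF_{R,L}(x,y)\,dx\,dy+O(L/R).\tag{5}$$

Apply the reverse Fatou lemma to $|F_{R,L}-s|$ as $R\to\infty$, and then dominated convergence as $L\to\infty$. By (4),
$$\frac{Q_R}{R^2}\longrightarrow\int_Ds\Big(\frac x{x+y}\Big)dx\,dy=\frac12\int_Js(p)\,dp .$$
There are $R^2|J|/2+O(R)$ populations in $RD$, which gives the formula. Averaging the third statement in the list above in the same way gives the uniqueness claim. ∎

### Proof of Proposition 1

Fix $(x,y)$ with $q=y/(x+y)<q_0$. For the mean, $\alpha=\beta=2/(x+y)$. Apply Lemma 3 with $\eta=\alpha$ and $L=2$. By (3), for large $R$ every stable arrangement in the window has $|X_1|,|Y_1|\le M\alpha$.

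The definitions give $v=y(\kappa X+(1-\kappa)Y)$. Since $|\kappa|\le1$,
$$|b_1-w_1N_b|=|v_1|\le3yM\alpha=6Mq .$$
If $(N_a,N_b)$ and $(N_a,N_b+1)$ in the window both had stable arrangements, then $w_1$ would be within $12Mq$ of an integer. This contradicts $q<q_0$. So $F_{R,2}(x,y)\le1/2$ for large $R$. Equation (5) holds for all weights, and the reverse Fatou lemma completes the proof. ∎

### Proof of Theorem 2

Let $k=\operatorname{ess\,sup}|\kappa|$. This is the Lipschitz constant of $\log\rho$, and it is positive because $\rho$ is integrable. Theorem 1 and Lebesgue's differentiation theorem give
$$\inf_J\Phi(J)=\operatorname{ess\,inf}s=(1-k^2)_+^{M-1}.$$

Since $\sigma=4\rho(0)$, we have $\rho(z)\ge(\sigma/4)e^{-k|z|}$. Integrating gives $1\ge\sigma/(2k)$. Thus $k\ge\sigma/2$, which proves the bound.

For $\sigma<2$, equality in the bound is equivalent to $k=\sigma/2$. In that case the lower bound on $\rho$ already integrates to 1, so $\rho(z)=(\sigma/4)e^{-\sigma|z|/2}$. Conversely, this density has $k=\sigma/2$. Integrating it gives the stated $g$. ∎

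### Proof of Proposition 2

Let $\ell$ be the Lipschitz constant of $\log\rho$, and take $0<h<1$. Define a continuous function $\varphi$ that equals $kh$ on $[kh,\ (k+1)h-h^2]$ for each integer $k$, and is linear on the gaps between these intervals. Then $\varphi$ is Lipschitz and $|\varphi(z)-z|\le h$.

Let $\tilde\rho$ be $\rho\circ\varphi$, normalized to have integral 1. It defines a regular function $\tilde g$, and
$$\tilde g'/g'=\tilde\rho/\rho\in[e^{-2\ell h},e^{2\ell h}].$$

The curvature of $\tilde g$ vanishes outside the gaps. The measure of the corresponding set of shares is the integral of $e^z/(1+e^z)^2$ over the gaps. This is $O(h)$, since the gaps have length $h^2$ and period $h$. Theorem 1 gives $\Phi((0,1))\ge1-O(h)$, uniformly in $M$ and the generic weights. It remains to take $h$ small. ∎

## B Proofs for Section 4

Under the mean, type $A$ has
$$\text{gain }\ \frac{w_ib_i}{n_i(n_i+1)}\qquad\text{and}\qquad\text{loss }\ \frac{w_ib_i}{n_i(n_i-1)}$$
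on item $i$. The formulas for $B$ have $a_i$ in place of $b_i$.

### Proof of Lemma 4

Let $\lambda^*$ and $\mu^*$ be the largest gains of $A$ and of $B$ over all items. Both are positive because $N_a,N_b\ge1$. Set
$$A^*=\frac{\mu^*}{(\lambda^*+\mu^*)^2},\qquad B^*=\frac{\lambda^*}{(\lambda^*+\mu^*)^2}.$$
Fix an item and drop its index. With $\lambda=\lambda^*/w$, $\mu=\mu^*/w$ and $S=\lambda+\mu$, we have
$$\delta=\big(a-\mu/S^2,\ b-\lambda/S^2\big).$$
Recall that $\|\delta\|_1$ is the larger of the absolute values of the sum and the difference of its coordinates.

**Case 1: $n\ge2$.** A type present on the item has loss at least its gain on that same item. By (1), its loss is then at least its largest gain, so it is positive. Hence the item is contested, and
$$\frac a{n(n+1)}\le\mu\le\frac a{n(n-1)},\qquad\frac b{n(n+1)}\le\lambda\le\frac b{n(n-1)}.\tag{6}$$
Adding gives $1/(n+1)\le S\le1/(n-1)$. The sum of the coordinates of $\delta$ is $n-1/S$, which therefore lies in $[-1,1]$.

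Their difference is $d-(\mu-\lambda)/S^2$, where $d=a-b$. We will show that
$$\mu-\lambda\le(d+1)S^2\tag{7}$$
for either sign of $d$. This bounds the difference below by $-1$, and exchanging the types bounds it above by 1.

Using $\mu-\lambda=S-2\lambda=2\mu-S$ and (6), we get $\mu-\lambda-(d+1)S^2\le\psi(S)$, where
$$\psi(S)=\min\Big\{S-\frac{n-d}{n(n+1)},\ \frac{n+d}{n(n-1)}-S\Big\}-(d+1)S^2 .$$
We check every possible maximum of $\psi$ on $[1/(n+1),\,1/(n-1)]$.

- *The endpoints.* The values are $\frac{d-n}{n(n+1)^2}$ and $-\frac{n+d}{n(n-1)^2}$. Both are negative.
- *The point where the branches meet.* This is $S_0=\frac{n^2+d}{n(n^2-1)}$, and
$$\psi(S_0)=(d+1)\Big(\frac1{n^2-1}-S_0^2\Big).$$
If $d\ge0$, then $S_0\ge n/(n^2-1)$, so the second factor is negative. If $d\le-1$, then $0<S_0\le1/n$, so the second factor is positive. In both cases $\psi(S_0)\le0$.
- *The interior of a branch.* For $d\le-1$, both branches are convex, so the points above suffice. For $d\ge0$, the right branch is decreasing, and the only possible critical point of the left branch is $S=1/(2d+2)$. This lies in the open interval only if $2d+2=n$. In that case $\psi(1/n)\le-\frac1{2n(n+1)}$.

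This proves (7). So $\|\delta\|_1\le1$, and hence also $\|\delta\|_\infty\le1$.

**Case 2: $n=1$.** By symmetry, take $(a,b)=(1,0)$. The gain of $B$ here is $w/2$, so $\mu\ge1/2$. With $t=\mu/S\in(0,1)$,
$$\delta=\Big(1-\frac{t^2}\mu,\ -\frac{t(1-t)}\mu\Big).$$
Both coordinates lie in $[-1,1]$, and so does their sum $1-t/\mu$. Their difference is $1+t(1-2t)/\mu$. It lies in $[-1,5/4]$, because $-1\le t(1-2t)\le1/8$. ∎

### Proof of Theorem 3

Since $\sum_j\delta_j=(N_a-A^*,\ N_b-B^*)$, we have
$$(u_i,v_i)=(1-w_i)\,\delta_i-w_i\sum_{j\ne i}\delta_j.\tag{8}$$
Lemma 4 now gives $|u_i|,|v_i|\le(1-w_i)+(M-1)w_i$, which is the upper bound.

For tightness, write $T=1+(M-2)w_i$. Consider any $(x,y)$ whose share $p$ satisfies $pT>T-\varepsilon$. Recall that $\alpha=\beta=2/(x+y)$ for the mean, and take $0<\eta<\alpha$.

In (3), choose $\xi_i=(\alpha-\eta)/2$ and $\xi_j=-(\alpha-\eta)/2$ for $j\ne i$. This gives a point $Z\in P(\alpha-\eta)$ with $Z_i=(\alpha-\eta)T/2$. The pair $(u,v)=(xZ,yZ)$ has $X=Y=Z$, so it lies in $K_{-\eta}$. For small $\eta$, it satisfies
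$$u_i=(p-x\eta/2)\,T>T-\varepsilon .$$

The polytope $K_{-\eta}$ is convex with nonempty interior. So the subset $E$ on which $u_i>T-\varepsilon$ has positive volume. By Lemma 3, for large $R$ every population in the window with $\theta\in\overline E$ has a stable arrangement with $u_i>T-\varepsilon$. All its items are contested, because its deviations are bounded.

By equidistribution, the fraction of such populations in the window has a positive lower limit as $R\to\infty$ and then $L\to\infty$. This holds for all $(x,y)$ with share close enough to 1. The averaging identity (5), applied to these populations, and Fatou's lemma give positive lower density. ∎

### Proof of Theorem 4

By (8) and the triangle inequality,
$$\sum_i(|u_i|+|v_i|)\ \le\ 2\sum_i(1-w_i)\|\delta_i\|_1\ \le\ 2(M-1)\max_i\|\delta_i\|_1 .$$
Lemma 4 gives both upper bounds. In the examples below, we compute gains and losses with unnormalized weights.

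**Tightness of $5(M-1)/2$.** Take weights proportional to $(8k,1,\dots,1)$, with total $W=8k+M-1$. Put $(a_1,b_1)=(3k,k)$, and put a lone $B$ agent on every other item.

The lone agents do not move. A $B$ agent on item 1 has gain 0 elsewhere. An $A$ agent on item 1 has gain $1/2$ elsewhere and loss $2k/(4k-1)>1/2$. So the arrangement is stable.

Each item $i>1$ has $u_i=-3k/W$ and $v_i=7k/W$, and the deviations of each type sum to zero. The misallocated effort is therefore $20k(M-1)/W$, which tends to $5(M-1)/2$ as $k\to\infty$.

**Tightness of $2(M-1)$.** Take weights proportional to $(2k,1,\dots,1)$, with total $W=2k+M-1$. Put $(k,k)$ on item 1 and $(1,1)$ on every other item.

Every gain is below $1/2$ and every loss is at least $1/2$, so the arrangement is stable. Each item $i>1$ has $u_i=v_i=k/W$. The misallocated effort is $4k(M-1)/W$, which tends to $2(M-1)$. ∎
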